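# A complete description of the diameter constrained spanning tree polytope on D + 2 nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The circular-jump inequalities of Gouveia, Leitner and Ljubić exclude spanning trees of diameter greater than $D$ by means of a partition into $D+2$ node sets. We determine which other inequalities are needed on $D+2$ nodes, the smallest number on which the diameter limit can be violated. They form one family, the *rotation-jump inequalities*, in which a jump is combined with two chains of subtour elimination constraints, with weights $0$, $1/2$ and $1$. For $n=D+2$ we obtain a complete linear description of the convex hull of all spanning trees other than Hamiltonian paths, and for $D\ge4$ the exact list of its new facets. For $D\ge5$ and every larger $n$, we completely describe the projection of the polytope onto the edges between any $D+2$ nodes. The listed inequalities also define facets for general partitions when $D\ge5$ and the first three and last three sets are singletons.

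**Keywords:** Integer programming, Diameter constrained trees, Complete linear description, Facet defining inequalities

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n$ nodes and let $D\ge2$ be an integer. A spanning tree of $G$ is *feasible* if none of its paths has more than $D$ edges. Given edge costs, the diameter constrained minimum spanning tree problem (DMSTP) asks for a cheapest feasible tree. We write $\mathcal P$ for the convex hull of the incidence vectors of feasible trees.

In the space of edge variables, path lengths can be limited by the jump inequalities of Dahl [3]. These were lifted by Dahl and Gouveia [4] and studied for paths of prescribed length by Stephan [10]. Gouveia, Leitner and Ljubić [6] began the study of $\mathcal P$. They strengthened jumps to circular jumps, extended these to longer partitions and to node subsets, and proved that most of the resulting inequalities define facets. They also showed that the layered graph model of Gouveia et al. [7] does not imply them, and called for further valid inequalities.

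A path that is too long has at least $D+2$ nodes. This suggests a local question: *what are all the inequalities that the diameter limit imposes on the edges between $D+2$ given nodes?* For $n=D+2$, this asks for the polytope obtained by deleting the Hamiltonian paths from the vertex set of the spanning tree polytope. Optimization is easy in that case, since one can enumerate three tree edges at a common node, and the same idea gives a compact disjunctive formulation [2]. This does not reveal the facets, however. Angulo et al. [1] show that deleting even one vertex from a polytope can create exponentially many of them. We know of no earlier complete description of $\mathcal P$ in edge variables for an infinite family of pairs $(n,D)$ with $3\le D\le n-2$.

**Scientific Contribution.** A circular jump reflects one way of turning a long path into another: join its ends and delete an edge. A second way is the rotation of Pósa [9], which joins an end to an inner node. We show that rotations, combined with subtour elimination constraints, lead to new inequalities, and that on $D+2$ nodes nothing else is needed. This holds for $\mathcal P$ itself when $n=D+2$ (Theorem 3), and for its projections when $D\ge5$ and $n>D+2$ (Theorem 6). The inequalities are valid for arbitrary partitions into $D+2$ sets, and they provide new facets whenever $5\le D\le n-2$ (Theorems 2 and 5).

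For $F\subseteq E$ let $x(F)=\sum_{e\in F}x_e$. Let $E(W)$ be the set of edges inside $W\subseteq V$ and $[W,W']$ the set of edges between $W$ and $W'$, and put $x(W,W')=x([W,W'])$. For nonempty $W$, the slack of the subtour elimination constraint is
$$\sigma(W)=|W|-1-x(E(W)).$$
For a tree $T$, the subgraph $T[W]$ has $\sigma(W)+1$ components. By Edmonds [5], the system
$$x\ge0,\qquad \sigma(W)\ge0\quad\forall\,\emptyset\ne W\subseteq V \tag{1}$$
describes the convex hull of all forests. Together with
$$x(E)=n-1 \tag{2}$$
it describes the spanning tree polytope. We also use that $\dim\mathcal P=|E|-1$ for $D\ge3$ [6, Theorem 2].

**Outline of the Article.** Section 2 introduces the new inequalities and Section 3 proves completeness for $n=D+2$. Section 4 treats node subsets. Section 5 compares the inequalities with the layered graph model, and Section 6 concludes. The classification of weights and the facet proofs are in the appendices.

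## 2 Rotation-Jump Inequalities

### 2.1 Definition and Validity

Put $q=D+1$ and let $(J_0,\dots,J_q)$ be a partition of $V$ into nonempty sets. Its *jump* is $J=\bigcup_{j\ge i+2}[J_i,J_j]$. The jump inequality is $x(J)\ge1$, and the circular-jump inequality is
$$x(J)-x(J_0,J_q)\ge1. \tag{cJ}$$

For $a\in I=\{2,\dots,D\}$ let
$$A_a=J_0\cup\dots\cup J_{a-1},\qquad B_a=J_a\cup\dots\cup J_q .$$
We single out three kinds of jump edges: the *closing edges* $[J_0,J_q]$, the *left edges* $[J_0,J_a]$ of index $a$, and the *right edges* $[J_{a-1},J_q]$ of index $a$. If $A_a$ induces a subtree, a left edge of index $a$ is no shortcut, because a path entering $A_a$ through it can traverse the sets of $A_a$ in the opposite order. We can therefore lower the coefficient of these edges if we charge for $\sigma(A_a)$ instead.

A weight vector $w=(\gamma,\lambda,\mu)\in[0,1]\times[0,1]^I\times[0,1]^I$ is *admissible* if

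- (W1) $a\le b$ whenever $\lambda_a>0$ and $\mu_b>0$;
- (W2) $\lambda_a+\lambda_b\le1$ and $\mu_a+\mu_b\le1$ for all $a\ne b$;
- (W3) $\gamma+|\lambda_a-\mu_a|\le1$ for all $a$.

Define
$$\varphi_w(x)=x(J)-\gamma\,x(J_0,J_q)+\sum_{a\in I}\lambda_a\big(\sigma(A_a)-x(J_0,J_a)\big)+\sum_{a\in I}\mu_a\big(\sigma(B_a)-x(J_{a-1},J_q)\big).$$
For admissible $w$, the *rotation-jump inequality* is
$$\varphi_w(x)\ge1. \tag{rJ}$$
The weights $(0,0,0)$ give the jump inequality and $(1,0,0)$ give (cJ). Reversing the partition exchanges left with right and $\lambda$ with $\mu$. We call this *mirroring*.

Note that $\varphi_w$ is a nonnegative combination of slacks and jump variables. The *multiplier* of a closing, left or right edge is $1-\gamma$, $1-\lambda_a$ or $1-\mu_a$, respectively. All other jump edges have multiplier one.

**Theorem 1.** *Rotation-jump inequalities* (rJ) *are valid for $\mathcal P$.*

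*Proof.* Let $T$ be a spanning tree with $\varphi_w(T)<1$. We show that $T$ has a path with at least $D+2$ nodes.

Each jump edge of $T$ is a closing, left or right edge. If $T$ has a left edge of index $a$, then $(1-\lambda_a)+\lambda_a\sigma(A_a)<1$, so $\lambda_a>0$ and $T[A_a]$ is connected. By (W2), all left edges of $T$ have the same index $a$. Likewise, if $T$ has right edges, they have a common index $b$, with $\mu_b>0$ and $T[B_b]$ connected.

*Case 1: $T$ has no closing edge.* If $T$ has left edges, let $A=A_a$. Otherwise put $a=0$ and $A_0=\emptyset$, and let $A$ consist of one node of $J_0$. Define $B$ in the same way, with $b=q+1$, $B_{q+1}=\emptyset$ and one node of $J_q$ if there are no right edges. By (W1), $a\le b$, and $A$ and $B$ induce disjoint subtrees. Let $Q$ be the path of $T$ joining them.

If $a<b$, the first node of $Q$ outside $A_a$ lies in $J_a$, and its last node outside $B_b$ lies in $J_{b-1}$. No jump edge occurs between these two nodes, so $Q$ meets $J_a,\dots,J_{b-1}$.

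If $a>0$, then $Q$ starts in $J_0$ or $J_{a-1}$. Extend it inside $T[A_a]$ to a node in the other of these two sets. Since $T[A_a]$ has no jump edge, the extension meets $J_0,\dots,J_{a-1}$. Do the same in $B_b$ if $b\le q$. The resulting path meets all $D+2$ sets.

*Case 2: $T$ has a closing edge.* Suppose that it also has a left edge, of index $a$. Both edges join the subtree $T[A_a]$ to $B_a$, so $T[B_a]$ is disconnected. By (W3),
$$\varphi_w(T)\ge(1-\gamma)+(1-\lambda_a)+\mu_a\ge1,$$
a contradiction. Right edges are excluded in the same way, so $T$ violates (cJ). As $T$ has no cycle, we can label its nodes by integers so that nodes of $J_i$ get labels congruent to $i$ modulo $D+2$ and adjacent labels differ by at most one. All residues occur, so two labels differ by at least $D+1$. The path between their nodes is too long. □

If $\gamma=0$ and $\mu=0$, the path found in Case 1 ends at any prescribed node of $J_q$. These inequalities therefore also hold for spanning trees with hop limit $D$ from a root in $J_q$.

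### 2.2 Extreme Weights

Let $L$ and $R$ be the supports of $\lambda$ and $\mu$. By (W1), they share at most one index. Call a vector *unit* if it has exactly one nonzero entry and this entry is $1$. Call a nonzero vector *half* if all its nonzero entries are $1/2$. Weights satisfying (W1) are *extreme* if, up to mirroring, they appear in the following table. All of them are admissible.

| Type | $\gamma$ | $\lambda$ | $\mu$ | $L\cap R$ |
|---|---|---|---|---|
| (a) | $1$ | zero | zero | empty |
| (b) | $0$ | unit | zero, unit, or half with $\lvert R\rvert\ge3$ | empty |
| (c) | $1/2$ | half, $\lvert L\rvert\ge2$ | zero or half | empty |
| (d) | $1$ | unit | unit | nonempty |
| (e) | $1/2$ | half, $\lvert L\rvert\ge3$ | unit, or half with $\lvert R\rvert\ge2$ | nonempty |

**Lemma 1.** *For a fixed partition and $x\ge0$, the minimum of $\varphi_w(x)$ over admissible weights is attained by extreme weights.*

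*Proof.* See Appendix 1. □

**Theorem 2.** *Let $D\ge4$, let $w$ be extreme, and let the first three and the last three sets of the partition be singletons. Then* (rJ) *defines a facet of $\mathcal P$.*

*Proof.* See Appendix 2. □

The coefficients of these facets grow with $D$ because the sets $A_a$ are nested. Take type (c) with $L=I$ and $\mu=0$. After doubling (rJ) and adding $D-1$ times equation (2), the edges of $[J_{i-1},J_i]$ have coefficient $i-1$ for $1\le i\le D$. Closing edges have coefficient $D$, and those of $[J_1,J_D]$ have coefficient $D+1$.

The admissible weights form a union of $D-1$ polytopes, given by $L\subseteq\{2,\dots,s\}$ and $R\subseteq\{s,\dots,D\}$ for $s\in I$. Hence (rJ) can be separated in polynomial time for a given partition.

## 3 A Complete Description for $n=D+2$

In this section all sets of a partition are singletons, so a partition is an ordering of $V$. We name the nodes $0,\dots,q$ in this order. A spanning tree is feasible exactly when it has a node of degree at least three.

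Let $H$ be the Hamiltonian path with edges $e_i=\{i-1,i\}$, $1\le i\le q$. The remaining edges are its *chords*. We write
$$\ell_a=\{0,a\},\qquad r_a=\{a-1,q\},\qquad g=\{0,q\}$$
for the left, right and closing edges, and call all other chords *inner*.

**Lemma 2.** *Let $c\in\mathbb R^E$. Suppose that $H$ is a minimum spanning tree and that every feasible tree costs at least $c(H)+1$. Put $t=\max_i c(e_i)$. Then there are admissible weights $w$ such that*
$$c^\top x-c(H)\ \ge\ \varphi_w(x)-t\,\sigma(V)$$
*for all $x$ satisfying* (1).

*Proof.* We begin with the dual solution of the greedy algorithm [5]. For $f\in E$ let $u(f)$ be the largest edge cost on the subpath of $H$ between the ends of $f$, and let $\bar c(f)=c(f)-u(f)\ge0$. For $|W|\ge2$ let $y(W)$ be the length of the interval of values $\tau<t$ for which $W$ is a component of $(V,\{e\in H:c(e)\le\tau\})$. Then $u(f)=t-\sum_{W\supseteq f}y(W)$, which gives
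$$c^\top x-c(H)=\sum_{f\notin H}\bar c(f)\,x_f+\sum_W y(W)\,\sigma(W)-t\,\sigma(V). \tag{3}$$
With $z^+=\max\{z,0\}$, we have
$$y(A_a)=\Big(c(e_a)-\max_{i<a}c(e_i)\Big)^+,\qquad y(B_a)=\Big(c(e_a)-\max_{i>a}c(e_i)\Big)^+ .$$
In particular,
$$y(A_a)>0\ \text{ and }\ y(B_b)>0\quad\text{imply}\quad a\le b. \tag{4}$$

Call $a\in I$ a *record* if $c(e_a)\ge c(e_i)$ for all $i<a$. Consider the following spanning trees.

| | Tree $T$ | Conditions | $c(T)-c(H)$ |
|---|---|---|---|
| (T1) | $H+f-e$ | $f$ inner, $e$ costliest on its subpath | $\bar c(f)$ |
| (T2) | $H+\ell_a-e_h$ | $e_h$ costliest among $e_1,\dots,e_{a-1}$ | $\bar c(\ell_a)+y(A_a)$ |
| (T3) | $H+\ell_a+\ell_b-e_a-e_b$ | $a<b$ records | $\bar c(\ell_a)+\bar c(\ell_b)$ |
| (T4) | $H+\ell_a+g-e_a-e_h$ | $a$ a record, $e_h$ costliest among $e_{a+1},\dots,e_q$ | $\bar c(\ell_a)+\bar c(g)+y(B_a)$ |

Each has a node of degree three: an end of $f$ in (T1), node $a$ in (T2), and node $0$ in (T3) and (T4). So every entry of the last column is at least one, and the same holds for the mirrored trees. Set
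$$\gamma=(1-\bar c(g))^+,\qquad\lambda_a=(1-\bar c(\ell_a))^+,\qquad\mu_a=(1-\bar c(r_a))^+ .$$
By this choice and (T1), the multiplier of each chord $f$ is at most $\bar c(f)$. By (T2) and its mirror image,
$$\lambda_a\le y(A_a),\qquad\mu_a\le y(B_a). \tag{5}$$
Now (4) gives (W1). Every index with $\lambda_a>0$ is a record, so (T3) and its mirror image give (W2). Similarly, (T4) and its mirror image give
$$\lambda_a+\gamma-1\le y(B_a),\qquad\mu_a+\gamma-1\le y(A_a). \tag{6}$$
(Each of these bounds is trivial when one of its weights is zero.)

If (W3) fails at an index $s$, we may assume by symmetry that $\lambda_s+\gamma-1>\mu_s$. By (5) and (6), both $y(A_s)$ and $y(B_s)$ are positive. By (4), no other index has this property, so (W3) fails only at $s$.

Raise $\mu_s$ to $\lambda_s+\gamma-1$. This restores (W3) and lowers the multiplier of $r_s$. By (6) it preserves (5), and hence (W1). For $b\ne s$ with $\mu_b>0$ we have $y(B_b)>0$, so $y(A_b)=0$, and (6) gives $\mu_b\le1-\gamma\le1-\mu_s$. Thus (W2) is preserved too.

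We now have admissible weights for which every term of $\varphi_w$ is bounded by the corresponding term of (3). The remaining terms of the two sums in (3) are nonnegative. □

**Theorem 3.** *For $n=D+2\ge4$, the polytope $\mathcal P$ is described by* (1), (2) *and the inequalities* (rJ) *for all orderings of $V$ and all extreme weights. For $D\ge4$, these inequalities* (rJ) *define exactly the facets of $\mathcal P$ that are not induced by* (1).

*Proof.* Let $x\notin\mathcal P$ satisfy (1) and (2). Choose $c$ and $\beta$ with $c^\top x<\beta\le c(T)$ for all feasible trees $T$. A minimum spanning tree $H$ has $c(H)\le c^\top x$, so it is a Hamiltonian path. Scale so that $\beta-c(H)=1$. Lemma 2 gives admissible weights with $\varphi_w(x)<1$, and by Lemma 1 we may take them extreme. With Theorem 1, this proves the description.

For $D\ge4$, each of these inequalities defines a facet by Theorem 2. It is violated by its own path $H$, which satisfies (1) and (2). Since (2) defines the affine hull of $\mathcal P$, this facet is not induced by (1). □

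Circular jumps are an exponentially small part of this description. There are $(n-1)!/2$ of them, while for $D\ge4$ type (c) with $\mu=0$ alone gives $n!\,(2^{D-1}-D)$ facets. These are distinct because $H$ is the only spanning tree minimizing $\varphi_w$, and the coefficients along $H$ determine its direction and the set $L$.

The largest violation of (rJ) also has an exact meaning.

**Corollary 1.** *Let $n=D+2\ge4$ and let $x$ satisfy* (1) *and* (2). *Among all ways of writing $x$ as a convex combination of spanning trees, the least total weight placed on Hamiltonian paths is $(1-\min\varphi_w(x))^+$. The minimum is over all orderings and extreme weights.*

*Proof.* Each $\varphi_w$ is nonnegative on all spanning trees and at least one on feasible trees, which gives the lower bound. By LP duality, the least weight equals $\beta-c^\top x$ for some $(c,\beta)$ such that feasible trees cost at least $\beta$ and Hamiltonian paths cost at least $\beta-1$. Suppose it is positive, and let $H$ be a minimum spanning tree. Then $\delta=\beta-c(H)$ lies in $(0,1]$, and $H$ is a path. Lemma 2, applied to $c/\delta$, and Lemma 1 give extreme weights with $0<\beta-c^\top x\le\delta(1-\varphi_w(x))\le1-\varphi_w(x)$. □

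## 4 Rotation-Jump Inequalities on Node Subsets

Let $n>D+2$ and let $(J_0,\dots,J_q)$ partition a proper subset $U$ of $V$. Define $\varphi_w$ from this partition as before. For admissible $w$, the *cut rotation-jump inequality* is
$$\varphi_w(x)+\sigma(U)\ge1. \tag{crJ}$$
With $S=V\setminus U$, equation (2) gives $\sigma(U)=x(U,S)+x(E(S))-|S|$. This is therefore the cutset construction of [6, Section 3], and type (a) gives the cut circular-jump inequalities introduced there.

**Theorem 4.** *Cut rotation-jump inequalities* (crJ) *are valid for $\mathcal P$.*

*Proof.* Let $T$ be feasible. If $T[U]$ is disconnected, then $\sigma(U)\ge1$ and $\varphi_w(T)\ge0$. Otherwise Theorem 1 applies to the tree $T[U]$. □

**Theorem 5.** *Let $D\ge5$, let $w$ be extreme, and let the first three and the last three sets of the partition be singletons. Then* (crJ) *defines a facet of $\mathcal P$.*

*Proof.* See Appendix 2. □

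The next result answers the question of the introduction for larger graphs.

**Theorem 6.** *Let $D\ge5$, $n>D+2$ and $|U|=D+2$. The projection of $\mathcal P$ onto the variables of $E(U)$ is described by nonnegativity, the constraints $\sigma(W)\ge0$ for $\emptyset\ne W\subseteq U$, and* (crJ) *for all orderings of $U$ and all extreme weights.*

*Proof.* We first show that the graphs $T[U]$, for feasible $T$, are exactly the forests on $U$ other than Hamiltonian paths of $U$. Clearly no other graph occurs. If such a forest is connected, attach all nodes of $S$ to one of its non-leaf nodes. Otherwise choose $s\in S$ and join it to the rest of $S$ and to a central node of each component. Any two components have diameters $d,d'$ with $d+d'\le D$. The resulting tree is feasible because
$$\lceil d/2\rceil+\lceil d'/2\rceil+2\le\lfloor D/2\rfloor+3\le D. \tag{7}$$

This family of forests is closed under deleting edges. Hence a point $x\ge0$ outside the projection satisfies $c^\top x<\beta$ for some $c\le0$ and $\beta$ such that all these forests cost at least $\beta$.

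Suppose that $x$ also satisfies the subtour elimination constraints, and let $H$ be a minimum spanning tree of $U$. Since $c\le0$, we have $c(H)\le c^\top x$, so $H$ is a Hamiltonian path of $U$. Scale so that $\beta-c(H)=1$. Deleting a costliest edge of $H$, of cost $t$, leaves a forest of the family, so $-t\ge1$. Lemmas 2 and 1, applied to $U$, give extreme weights with
$$\varphi_w(x)+\sigma(U)\le c^\top x-c(H)<1.\qquad\square$$

## 5 Comparison to Layered Graph Approach

For even $D$, the model of [7] has a root $\rho$ and copies $i_0,\dots,i_{D/2}$ of each node $i$. Its arcs are $(\rho,i_0)$ and $(i_h,j_{h+1})$ for $i\ne j$. The LP relaxation assigns nonnegative values to the arcs. The total value leaving $\rho$ is one, and so is the total value entering the copies of each node. The values must support a unit flow from $\rho$ to the copies of each node. The variable $x_{ij}$ is the total value of the arcs between copies of $i$ and $j$.

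**Theorem 7.** *For every even $D\ge8$ and $n=D+2$, this relaxation has a solution that satisfies* (1), (2) *and all circular-jump inequalities, but has $\varphi_w(x)=1/2$ for a facet defining inequality* (rJ).

*Proof.* Write $D=2p$. Give value $1/2$ to the following arcs and value zero to all others:

- the arcs from $\rho$ to $p_0$ and to $(p+2)_0$;
- the arcs of the two paths from $p_0$ that visit copies of $p-1,\dots,0$ and of $p+1,\dots,D-1$;
- the arcs of the two paths from $(p+2)_0$ that visit copies of $p+1,p,\dots,2$ and of $p+3,\dots,q$;
- the arcs $((p+1)_1,0_2)$, $(0_2,1_3)$, $(0_2,D_3)$ and $(D_3,q_4)$.

Exactly two of these arcs enter the copies of each node. Each of the nodes $2,\dots,D-1$ is reached by one listed path from $p_0$ and one from $(p+2)_0$. Each of $0,1,D,q$ is reached by a listed path from one of these two copies, and from the other through $(p+1)_1$ and $0_2$. The two routes are arc-disjoint in every case, so all unit flows exist.

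The projection $x$ equals $1/2$ on $e_2,e_D,\ell_{p+1},\ell_D$ and equals $1$ on the other $n-3$ edges of $H$. It is the midpoint of the spanning trees $H$ and $H+\ell_{p+1}+\ell_D-e_2-e_D$.

By (2), the inequalities (cJ) say that $x(C)\le n-2$ for each Hamiltonian cycle $C$. If $C$ misses an edge of value one, then $x(C)\le(n-4)+2$. Otherwise $C$ contains neither $\ell_{p+1}$ nor all three of $e_2,e_D,\ell_D$, so $x(C)\le(n-3)+1$.

Finally, take type (b) with $\lambda_D=1$ and $\mu=0$. Since $x(J)=1$, $\sigma(A_D)=0$ and $x_{\ell_D}=1/2$, we get $\varphi_w(x)=1/2$. □

The other families of [6] either require more than $D+2$ nodes or are implied by (1), (2) and (cJ) when $n=D+2$. None of them cuts off this point.

## 6 Conclusions

For $n=D+2$, and on any $D+2$ nodes of a larger graph when $D\ge5$, rotation jumps capture everything that the diameter limit adds to the tree constraints. Their coefficients grow with $D$, although the weights that generate them are half-integral.

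Three questions remain open: i) whether the facets on $D+3$ nodes have a similarly short classification; ii) exactly which partitions give facets when the singleton assumptions of Theorems 2 and 5 are dropped; iii) how much a branch-and-cut algorithm gains by optimizing the weights on the partitions found by a jump separation heuristic.

## Appendix 1: Classification of the Weights

### Proof of Lemma 1

The *fractional stable set polytope* of a graph consists of the vectors $z$ with entries in $[0,1]$ and $z_i+z_j\le1$ on every edge. Its vertices are half-integral, and at a vertex every component of the subgraph induced by the entries $1/2$ contains an odd cycle [8].

The function $\varphi_w(x)$ is affine in $w$ and nonincreasing in $\gamma$. Choose a minimizer with $|L|+|R|$ smallest. Let $\Lambda$ be the polytope of admissible weights with supports contained in $L$ and $R$. Among the vertices of $\Lambda$ that are minimizers, choose $w$ with $\gamma$ largest. Its supports are exactly $L$ and $R$, and
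$$\gamma=1-\max_a|\lambda_a-\mu_a|. \tag{8}$$
We show that $w$ is extreme. In the graphs below, $L$ and $R$ stand for the corresponding variables $\lambda_a$ and $\mu_b$.

*Case 1: the supports are disjoint.* Then $\Lambda$ is the fractional stable set polytope of the two cliques $L\cup\{\gamma\}$ and $R\cup\{\gamma\}$. If both supports are empty, (8) gives type (a). If an entry of $\lambda$ or $\mu$ equals one, then that vector is unit and $\gamma=0$, and the odd cycle condition gives type (b). Otherwise all positive entries are $1/2$, so $\gamma=1/2$ by (8), and the odd cycle condition gives type (c).

*Case 2: $L=R=\{s\}$.* If $\lambda_s,\mu_s<1$, both can be shifted by the same small amount in either direction, which is impossible at a vertex. So we may assume $\mu_s=1$. By (8), $\gamma=\lambda_s$. These two can be shifted together unless they equal one. This gives type (d).

*Case 3: the supports share an index $s$, and $|L|+|R|>2$.* Then $\gamma<1$. The polytope $\Lambda$ is given by
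$$\gamma+|\lambda_s-\mu_s|\le1 \tag{9}$$
and the fractional stable set constraints of a graph $K$. In $K$, the sets $L$ and $R$ are cliques, and $\gamma$ is adjacent to all other variables except $\lambda_s$ and $\mu_s$.

Suppose that (9) is strict. Then $w$ is a vertex of the fractional stable set polytope of $K$. A support with at least two elements has all entries equal to $1/2$, so (8) gives $\gamma=1/2$. Strictness then forces $\lambda_s=\mu_s=1/2$. By the odd cycle condition, both supports have at least two elements and one has at least three. This is type (e).

Suppose that (9) is tight, say $\lambda_s=\mu_s+\gamma-1$. If $\mu_s<1$, then $\lambda_s<\gamma$, so $\lambda_s$ occurs in no other tight constraint. The other variables then form a vertex of the fractional stable set polytope of $K-\lambda_s$. This gives $\mu_s,\gamma\le1/2$ and $\lambda_s\le0$, a contradiction.

Hence $\mu_s=1$, $R=\{s\}$ and $\lambda_s=\gamma$. Now $\gamma$ and the $\lambda_a$ with $a\in L\setminus\{s\}$ form a vertex of the fractional stable set polytope of a clique on $|L|$ nodes, with no entry $0$ or $1$. So $|L|\ge3$ and all these entries are $1/2$. This is again type (e). □

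## Appendix 2: Facet Proofs

### Proof of Theorems 2 and 5

We treat both theorems together by allowing $U=V$. Call a feasible tree *tight* if it satisfies (crJ) with equality. Let $\psi$ be a linear function that is constant on tight trees. We show that $\psi$ is a combination of $x(E)$ and the linear part of $\varphi_w+\sigma(U)$. This suffices, because $\dim\mathcal P=|E|-1$ and that linear part is not a multiple of $x(E)$.

Let $c$ be the coefficient vector of $\varphi_w$. Fix a *transversal* $N=\{0,\dots,q\}$ with $i\in J_i$, and use the notation of Section 3 on $N$. Reading weights with index outside $I$ as zero, we have
$$c(e_{i+1})-c(e_i)=\lambda_{i+1}-\mu_i. \tag{10}$$
By (W1), at most one term on the right is nonzero, and the costs along $H$ are first nondecreasing and then nonincreasing. In particular, every index in $I$ up to $\max L$ is a record, and in type (a) every index is a record.

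The *weighted sets* $A_a$ ($a\in L$) and $B_b$ ($b\in R$) are pairwise nested or disjoint. So the subpath of a chord $f$ has an edge that lies only in those weighted sets that contain $f$. It follows that $\bar c(f)$ is the multiplier of $f$, and that $y(A_a)=\lambda_a$, $y(B_a)=\mu_a$ and $t=0$.

The following feasible trees on $N$ therefore have $\varphi_w=1$. We call them and their mirrored counterparts *basic*:

- all trees (T1) and (T2), with any choice among costliest edges;
- the trees (T3) with $\lambda_a+\lambda_b=1$;
- the trees (T4) with $\gamma+\lambda_a=1+\mu_a$;
- (T5) if $\lambda_2=1$, the tree $H+\ell_2-e_2+\{2,4\}-e$, where $e$ is a costliest edge among $e_3,e_4$.

In these trees all weighted sets have slack zero, except that $\sigma(A_a)=1$ in (T2) and $\sigma(B_a)=1$ in (T4).

The proof has five steps.

- Steps 1 and 2: a linear function on $E(N)$ that is constant on basic trees has coefficients $\kappa c(e)+\kappa'$ for some $\kappa,\kappa'$.
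- Step 3: every basic tree extends to a tight tree.
- Step 4: $\psi$ has coefficients $\kappa c(e)+\kappa'$ on $E(U)$ and is constant on the other edges.
- Step 5: if $U\ne V$, the terms $\varphi_w$ and $\sigma(U)$ occur in $\psi$ with equal factors.

**Step 1:** Let $\chi$ be a linear function on $E(N)$ that is constant on basic trees. Since $\varphi_w(H)=0$, we may subtract a multiple of $c$ so that this constant is $\chi(H)$. Put $d_i=\chi(e_{i+1})-\chi(e_i)$.

If $c(e_i)=c(e_{i+1})$, then $d_i=0$. For $2\le i\le q-2$ this follows from the two trees (T1) with $f=\{i-1,i+1\}$. For $i=1$ it follows from the two trees (T2) with $a=3$, and for $i=q-1$ from their mirror images.

Set $\lambda'_a=d_{a-1}$ for $a\in L$ and $\mu'_b=-d_b$ for $b\in R$, and set the other entries to zero. By (10), $d_i=\lambda'_{i+1}-\mu'_i$ for all $i$. After subtracting a constant from all coefficients of $\chi$, we can therefore write
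$$\chi(x)-\chi(H)=-\gamma'x_g+\sum_a\lambda'_a\big(\sigma(A_a)-x_{\ell_a}\big)+\sum_a\mu'_a\big(\sigma(B_a)-x_{r_a}\big)+\sum_{f\notin H+g}\eta_fx_f$$
for suitable $\gamma'$ and $\eta$. The left side vanishes on basic trees. The trees (T1), (T2) and their mirror images give $\eta=0$.

**Step 2:** The remaining basic trees give
$$\text{(T3): }\lambda'_a+\lambda'_b=0,\qquad\text{(T4): }\gamma'+\lambda'_a=\mu'_a,\qquad\text{(T5): }\lambda'_2=0,$$
together with the mirrored equations. If $\lambda$ is unit with $\lambda_a=1$, then $\lambda'=0$: use (T5) if $a=2$, and (T3) with the indices $2,a$ otherwise. If $\lambda$ is half with $|L|\ge3$, then (T3) gives $\lambda'=0$. The same statements hold for $\mu$.

In types (a), (b) and (d) we thus have $\lambda'=\mu'=0$. Then (T4) gives $\gamma'=0$, using $a=2$ in type (a) and $a\in L$ otherwise.

In type (c), (T4) and its mirror image give $\lambda'_a=\mu'_b=-\gamma'$ on the supports. Then (T3) shows that all these values are zero.

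In type (e), let $s$ be the common index. We have $\lambda'=0$, and (T4) with $a\in L\setminus\{s\}$ gives $\gamma'=0$. If $\mu$ is half, the mirrored (T4) gives $\mu'_b=0$ for $b\ne s$, and the mirrored (T3) gives $\mu'_s=0$.

Hence the original function $\chi$ has coefficients $\kappa c(e)+\kappa'$.

**Step 3:** A node $v\in J_i\setminus N$ has $3\le i\le q-3$. Its *hosts* are $i$, the node $i-1$ if $\mu_i=0$, and the node $i+1$ if $\lambda_{i+1}=0$. By (10), the hosts other than $i$ are its neighbors across the cheaper of $e_i,e_{i+1}$, or across both in case of a tie. For $v\notin U$, every node of $N$ is a host. Attaching $v$ as a leaf to a host does not change $\varphi_w+\sigma(U)$.

Attaching leaves to non-leaf nodes does not increase the diameter. So a basic tree extends to a tight tree if each of its leaves $i$ with $3\le i\le q-3$ is adjacent to a host, that is, if $i$ retains a cheapest edge among $e_i,e_{i+1}$. The choice of deleted edges ensures this, with only the following possible exceptions and their mirror images:
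$$\text{(T2) with } i=h=a-1,\qquad\text{(T3) with } i=a=b-1,\qquad\text{(T4) with } i=a=h-1.$$
In each exception the tree consists of three paths, or *legs*, with a common end. One leg is the single edge to $i$. The other two have at least two edges each, because $3\le i\le q-3$. Leaves can then be attached to $i$ itself without increasing the diameter.

**Step 4:** The tree $T^*=H+\ell_2-e_1$ is basic, and the nodes $2,\dots,q-1$ are not leaves in it. Moving a node $v\in U\setminus N$ between its hosts in an extension of $T^*$ shows that $\psi$ is equal on all edges from $v$ to its hosts.

The same holds for $v\notin U$. The tree $T^*$ and its mirror image cover the hosts $1,\dots,q-1$. For host $0$, use (T2) with $a=3$. There node $0$ is either not a leaf, or the end of a one-edge leg whose two companion legs have at least two edges. In both cases $v$ can be moved from node $3$ to node $0$. Host $q$ is symmetric.

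By Step 3, the restriction of $\psi$ to $E(N)$ is now constant on basic trees. So it has coefficients $\kappa c(e)+\kappa'$. The edges $e_1$ and $\ell_2$ belong to every transversal and satisfy $c(\ell_2)-c(e_1)=1$, so $\kappa$ and $\kappa'$ do not depend on $N$. An edge $\{v,i\}$ inside $J_i$ has the same coefficient as the edge from $v$ to a second host, both in $c$ and in $\psi$. The formula therefore holds on all of $E(U)$. This proves Theorem 2.

For distinct $v,v'\notin U$, attach $v'$ to a central node of $T^*$. Attach $v$ either to that node or to $v'$. Both choices give tight trees, since $\lceil D/2\rceil+2\le D$. Together with the equalities for hosts, this shows that $\psi$ is constant on $E\setminus E(U)$.

**Step 5:** Let $U\ne V$ and $D\ge5$. After subtracting a multiple of $x(E)$, Step 4 shows that $\psi$ equals $\kappa\varphi_w+\kappa''\sigma(U)$ up to an additive constant, for some $\kappa''$. Extensions of basic trees have $(\varphi_w,\sigma(U))=(1,0)$.

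Delete a costliest edge from $H$. It lies in no weighted set, and the two remaining paths have lengths summing to $D$. Every node of $U\setminus N$ has a host that is not an end of these paths, and we attach it there. Join one node outside $U$ to a central node of each path and to all other nodes outside $U$. By (7) this tree is feasible, and it has $(\varphi_w,\sigma(U))=(0,1)$. Hence $\kappa''=\kappa$, which proves Theorem 5. □
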